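# Minimax plug-in selection of unconstrained bandwidth matrices from corrupted samples

Claude

*Autonomous unpublished manuscript*

**Abstract** The unconstrained plug-in selector of Chacón and Duong (2010) converges to the AMISE-optimal bandwidth matrix at the relative rate $n^{-2/(d+6)}$, provided that the sample is observed exactly. We improve the rate and remove this proviso. An adversary may replace a fraction $\varepsilon$ of the data and displace the rest by $\eta$ on average. For bounded densities with smoothness $s>2$ in both $L^2$ and $L^\infty$, we determine the minimax relative error up to constants, for all $n,\varepsilon,\eta$ and in every dimension. It is attained by a plug-in selector which is always positive definite. The selector uses $s$ and a bound on the radius of the class, but not $\varepsilon$ or $\eta$. For $d<4s$ we also determine the minimax rate when the observations are corrupted independently; it can be smaller by a power of $\log n$.

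**Keywords** Asymptotic MISE · Contamination · Minimax rate · Plug-in method · Unconstrained bandwidth selectors

**Mathematics Subject Classification** 62G07 · 62G35

## 1 Introduction

Kernel density estimates are among the first summaries computed from a multivariate data set, often before outliers, ties and rounding have been dealt with. It is therefore useful to know how accurately their smoothing parameter can be chosen from imperfect data.

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent with density $f$ on $\mathbb R^d$. Let $K$ be a square integrable, spherically symmetric density with covariance matrix $m_2(K)\mathbf I_d$. The kernel estimator is
$$\hat f_{n\mathbf H}(x)=n^{-1}|\mathbf H|^{-1/2}\sum_{i=1}^nK\{\mathbf H^{-1/2}(x-\mathbf X_i)\},$$
where $\mathbf H$ ranges over the set $\mathcal F$ of symmetric positive definite matrices. The usual target is $\mathbf H_{\rm AMISE}$, which minimizes the asymptotic mean integrated squared error over $\mathcal F$. We assess a selector $\hat{\mathbf H}$ by its relative error $\|\hat{\mathbf H}-\mathbf H_{\rm AMISE}\|/\|\mathbf H_{\rm AMISE}\|$.

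Chacón and Duong (2010, Theorem 3) obtained the rate $n^{-2/(d+6)}$ for a plug-in selector with an unconstrained pilot matrix. They assumed that $d\ge2$ and that $f$ has bounded, continuous and square integrable derivatives up to order six. Faster rates are known, as we recall in Sect. 3.1, but these too concern an exactly observed sample.

Here a fraction $\varepsilon$ of the sample may be replaced, and the remainder displaced by $\eta$ on average. Over balls of densities with smoothness six, we show that the minimax relative error has order
$$n^{-1/2}+n^{-\frac{16}{d+24}}+\varepsilon+\eta+\Big(\frac{\varepsilon^2}{n}\Big)^{\frac8{d+24}}+\Big(\frac{\varepsilon}{n}\Big)^{\frac8{d+12}}+\Big(\frac{\eta^2}{n}\Big)^{\frac8{d+26}}+\Big(\frac{\eta}{n}\Big)^{\frac8{d+13}}.\tag{1}$$
In particular, the rate $n^{-2/(d+6)}$ can be kept exactly as long as $\varepsilon+\eta=O(n^{-2/(d+6)})$. At that level of corruption the earlier selector, with a deterministic pilot of the optimal order, is inconsistent. Our main result, Theorem 3, covers every smoothness $s>2$, with no logarithmic gap between the bounds.

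Section 2 sets out the notation and the corruption models. Section 3 reviews earlier work and gives minimax estimators of the integrated density derivatives. The selector and its rate are in Sect. 4, and Sect. 5 discusses limitations. All proofs are in the Appendix.

## 2 Plug-in bandwidth selectors

### 2.1 Notation and smoothness classes

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm and $\tilde f$ for the Fourier transform. For $g>0$ put $w_g(x)=g^{-d}w(x/g)$. The $N(0,\mathbf G)$ density is $\phi_{\mathbf G}$, and $[y]_\tau=\max\{-\tau,\min(y,\tau)\}$.

Throughout, $r\ge2$ is even, $s>r/2$, $a=2s-r$ and $k=\lfloor s\rfloor+1$. With $\Delta_zf=f(\cdot+z)-f$, let $\mathcal P(s,M)$ be the class of densities such that
$$\|f\|_\infty\le M,\qquad \|f\|_2^2\ge 1/M,\qquad \|\Delta_z^kf\|_p\le M\|z\|^s\quad(z\in\mathbb R^d,\ p=2,\infty).$$
No support or moment condition is imposed. A density with bounded, continuous and square integrable derivatives up to an integer order $s$ belongs to $\mathcal P(s,M)$ for all large $M$.

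### 2.2 The AMISE criterion

The vector of integrated density derivatives and its associated form are
$$\boldsymbol\psi_r=(2\pi)^{-d}\int(\mathrm i\omega)^{\otimes r}|\tilde f(\omega)|^2d\omega,\qquad Q_f(\mathbf B)=(\operatorname{vec}^T\mathbf B)^{\otimes r/2}\boldsymbol\psi_r .$$
For smooth $f$, the entries of $\boldsymbol\psi_r$ are $\psi_\alpha=\int f\,\partial^\alpha f$ with $|\alpha|=r$. For $r=4$, and with $R(K)=\int K^2$,
$$\mathrm{AMISE}(\mathbf H)=n^{-1}|\mathbf H|^{-1/2}R(K)+\tfrac14m_2(K)^2Q_f(\mathbf H).\tag{2}$$
A plug-in selector minimizes (2) with $Q_f$ replaced by an estimate.

### 2.3 Corrupted samples

We observe $\mathbf Y_1,\dots,\mathbf Y_n$ instead of the $\mathbf X_i$. For $\varepsilon,\eta\in[0,1]$ we consider two models.

**(S)** *Strong corruption.* There is a random set $O\subset\{1,\dots,n\}$ such that
$$\mathbb E|O|\le n\varepsilon,\qquad \mathbb E\sum_{i\notin O}\|\mathbf Y_i-\mathbf X_i\|\le n\eta .$$
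The joint law is otherwise arbitrary, so the changes may depend on the whole sample.

**(I)** *Independent corruption.* In addition, the triples $(\mathbf X_i,\mathbf Y_i,1\{i\in O\})$ are i.i.d.

Model (I) includes the gross errors of Huber (1964), rounding and small measurement errors. Replacement and displacement were combined in this way by Nietert et al. (2024) for distribution estimation.

To describe the rates, put
$$\delta(g)=\varepsilon+\eta/g,\qquad \ell(g)=\log(e+ng^{2s+d/2}),$$
$$\sigma_S(g)=(ng^d)^{-1/2}+(ng^d)^{-1},\qquad \sigma_I(g)=\sigma_S(g)/\sqrt{\ell(g)}.$$
For $*\in\{S,I\}$, let $g_*$ be the positive root of
$$g^{2s}=\delta(g)^2+\delta(g)\sigma_*(g)+n^{-1}g^{-d/2}.\tag{3}$$
The root is unique because the right side is decreasing. Define
$$\rho_*=n^{-1/2}+\bar\varepsilon+\bar\eta+g_*^{a}.\tag{4}$$
Here $\bar\varepsilon=\varepsilon\log(e/\varepsilon)$ if $s=r$, and $\bar\varepsilon=\varepsilon$ otherwise. Likewise $\bar\eta=\eta\log(e/\eta)$ if $s=r+1$, and $\bar\eta=\eta$ otherwise. Both vanish at zero. Solving (3) term by term gives
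$$g_S\asymp n^{-\frac2{4s+d}}+\varepsilon^{\frac1s}+\Big(\frac{\varepsilon^2}n\Big)^{\frac1{4s+d}}+\Big(\frac\varepsilon n\Big)^{\frac1{2s+d}}+\eta^{\frac1{s+1}}+\Big(\frac{\eta^2}n\Big)^{\frac1{4s+d+2}}+\Big(\frac\eta n\Big)^{\frac1{2s+d+1}}.\tag{5}$$

## 3 Estimation of integrated density derivatives

### 3.1 The existing proposals

#### 3.1.1 Methods for exactly observed samples

Wand and Jones (1994) estimate the entries of $\boldsymbol\psi_4$ separately and reach the relative rate $n^{-4/(d+12)}$. Duong and Hazelton (2003) use a common scalar pilot, which ensures positive definiteness. Chacón and Duong (2010) use
$$n^{-2}\sum_{i,j=1}^n\mathsf D^{\otimes4}\phi_{\mathbf G}(\mathbf X_i-\mathbf X_j),\tag{6}$$
where $\mathsf D^{\otimes4}$ is the vector of fourth derivatives and the unconstrained pilot $\mathbf G$ has order $n^{-2/(d+6)}$.

For sufficiently smooth densities, root-$n$ selectors were given by Jones et al. (1991) for $d=1$ and by Wu and Tsai (2004) for coordinatewise bandwidths. Wu et al. (2014) gave root-$n$ estimators of $\boldsymbol\psi_r$. At $\varepsilon=\eta=0$, (4) reduces to $n^{-1/2}+n^{-2a/(4s+d)}$. This is the classical rate for quadratic functionals (Bickel and Ritov 1988; Birgé and Massart 1995), which Hall and Marron (1991) connected with univariate bandwidth selection. Our contribution is the dependence on $\varepsilon$ and $\eta$.

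#### 3.1.2 Problems with corrupted samples

Bandwidth selection is known to be sensitive to ties (Chiu 1991). For (6), a vanishing proportion of ties destroys consistency.

**Proposition 1** *Let $f\in\mathcal P(s,M)$ with $s>2$. Let $\hat{\mathbf H}_{\rm PI}$ be the plug-in selector based on (6), with a deterministic pilot whose eigenvalues all have exact order $n^{-2/(d+6)}$. Replace the first $\lfloor n\varepsilon\rfloor$ observations by $0$. If $\varepsilon n^{(d+4)/(2d+12)}\to\infty$, then $\|\hat{\mathbf H}_{\rm PI}\|/\|\mathbf H_{\rm AMISE}\|\to0$ in probability.*

Estimation of $f$ itself under contamination is treated by Liu and Gao (2019). The work closest to ours concerns testing. Acharya et al. (2021) found the separation rate for testing a discrete distribution when observations are replaced adversarially. Equation (3) for model (S), with $\eta=0$, corresponds to their rate on $g^{-d}$ cells.

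For i.i.d. deviations from a null hypothesis, related regimes were identified up to logarithmic factors by Canonne et al. (2022) and Kania et al. (2025). Canonne et al. (2023) separated adaptive from oblivious contamination in Gaussian mean testing. These results do not provide estimators of $\boldsymbol\psi_r$, for which errors must be controlled at all scales at once.

### 3.2 A multiscale estimator

Fix any $\mathbf G\in\mathcal F$ and a multi-index $\alpha$ with $|\alpha|=r$. Put
$$L=\sum_{i=1}^k(-1)^{i+1}\binom ki\phi_{i^2\mathbf G},\qquad \bar L(x)=2^{-d}L(x/2),\qquad g_j=2^{-j}.$$
Level $j$ uses the pilot matrix $g_j^2\mathbf G$ and two kernels $u,v$. At level $0$ they are given by $bu=L$ and $bv=\partial^\alpha(3L-2L*L)$. At levels $j\ge1$,
$$bu=L-\bar L,\qquad bv=\partial^\alpha\{3(L+\bar L)-2(L*L+L*\bar L+\bar L*\bar L)\}.$$
The constant $b>0$ is chosen so that all four kernels are bounded by one in absolute value. Lemma 1 shows that
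$$\psi_\alpha=\sum_{j\ge0}\psi^{(j)},\qquad \psi^{(j)}=b^2g_j^{-r}\int(u_{g_j}*f)(v_{g_j}*f).\tag{7}$$

Take two disjoint blocks of $N=\lfloor n/2\rfloor$ observations, one for $u$ and one for $v$, and a tuning constant $A$. For $0\le j\le J$ and $w\in\{u,v\}$, write
$$m=Ng_j^d,\qquad \tau=A\{g_j^s+\sigma_*(g_J)\},\qquad Z=2^{(J-j)/2},\qquad W_i=w\{(x-\mathbf Y_i)/g_j\},$$
where $i$ runs over the block of $w$. In model (S) we estimate $w_{g_j}*f(x)$ by
$$\hat w_{jJ}(x)=\mathbb E_\xi\Big[m^{-1}\sum_i\xi_i\Big]_\tau .\tag{8}$$
Given the data, the $\xi_i$ are independent, equal to $\operatorname{sign}W_i$ with probability $|W_i|$ and to zero otherwise. They are averaged out, so (8) is not randomized. Their purpose is to make the clipping bias proportional to $w_{g_j}*f(x)$, even where this is much smaller than the noise.

Let $J_n$ be the largest $J$ with $g_J\ge n^{-2/(4s+d)}$. With $T_{-1}=0$, define
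$$T_J=b^2\sum_{j=0}^Jg_j^{-r}\int\hat u_{jJ}\hat v_{jJ},\qquad \hat\psi_\alpha=\sum_{J=0}^{J_n}[T_J-T_{J-1}]_{Ag_J^a}.\tag{9}$$
These entries form the estimator $\hat{\boldsymbol\psi}{}_r^S$. The second clipping removes the need to know $\varepsilon$ and $\eta$.

### 3.3 Independent corruption

In model (I), only the expectation of $\hat w_{jJ}$ has to resist corruption, which permits a threshold below the noise level. We adapt the unbiased estimation of trigonometric approximations used by Lepski et al. (1999).

Fix an odd $\Phi\in C_c^\infty(\mathbb R)$ with $\Phi(y)=y$ on $[-1,1]$. Write $\Phi(y)=\int_0^\infty\sin(zy)\check\Phi(z)dz$, where $\check\Phi$ decreases faster than any power. With $V=\sum_i|W_i|$, replace (8) by
$$\hat w_{jJ}(x)=\min\Big\{1,\Big(2-\frac V{Am}\Big)_+\Big\}\ \tau\int_0^Z\operatorname{Im}\prod_i\Big(1+\frac{\mathrm izW_i}{m\tau}\Big)\check\Phi(z)\,dz,\tag{10}$$
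where $\tau$ now uses $\sigma_I$. Then (9) defines $\hat{\boldsymbol\psi}{}_r^I$.

**Theorem 1** *There are constants $A_0$ and $C$, depending only on $d,r,s,M,\mathbf G,\Phi$, such that the following holds for all $A\ge A_0$, $n\ge2$, $\varepsilon,\eta\in[0,1]$ and $f\in\mathcal P(s,M)$.*

(i) *Under* (S), $\mathbb E\|\hat{\boldsymbol\psi}{}_r^S-\boldsymbol\psi_r\|\le CA\rho_S$.

(ii) *Under* (I), *if $d<4s$, then $\mathbb E\|\hat{\boldsymbol\psi}{}_r^I-\boldsymbol\psi_r\|\le C_A\rho_I$, where $C_A$ depends also on $A$.*

These rates cannot be improved, even when $\varepsilon$ and $\eta$ are known.

**Theorem 2** *Let $M\ge M_0(d,r,s)$, a sufficiently large constant. Consider model* (S), *or model* (I) *with $d<4s$. There is $c>0$ such that, for all $n\ge2$, $\varepsilon,\eta\in[0,1]$ and every estimator $\hat{\boldsymbol\psi}$,*
$$\sup\mathbb E\|\hat{\boldsymbol\psi}-\boldsymbol\psi_r\|\ge c\rho_* .$$
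*The supremum is over $f\in\mathcal P(s,M)$ and all corruptions allowed by the model.*

## 4 A new plug-in bandwidth selector

### 4.1 The method

Take $r=4$ and $*\in\{S,I\}$.

1. Compute $\hat{\boldsymbol\psi}{}_4^*$ and the quadratic form $\hat Q(\mathbf B)=(\operatorname{vec}^T\mathbf B)^{\otimes2}\hat{\boldsymbol\psi}{}_4^*$.
2. Regard $\hat Q$ as a self-adjoint operator on the symmetric matrices, with the Frobenius inner product. Raise every eigenvalue below $1/A$ to $1/A$, and call the result $\hat Q^+$.
3. Let $\hat{\mathbf H}^*$ minimize (2) over $\mathcal F$, with $\hat Q^+$ in place of $Q_f$.

The last problem is strictly convex and has a unique solution for every data set.

### 4.2 Asymptotics

Write $\mathcal R_*(\hat{\mathbf H})$ for the supremum of
$$\mathbb E\,\|\hat{\mathbf H}-\mathbf H_{\rm AMISE}\|/\|\mathbf H_{\rm AMISE}\|$$
over $f\in\mathcal P(s,M)$ and the corruptions allowed by model $*$.

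**Theorem 3** *Let $d\ge1$, $r=4$, $s>2$ and $M\ge M_0$. There are positive constants $c,C,A_0$, not depending on $n,\varepsilon,\eta$, such that for all $A\ge A_0$, $n\ge2$ and $\varepsilon,\eta\in[0,1]$,*
$$c\rho_S\le\inf_{\hat{\mathbf H}}\mathcal R_S(\hat{\mathbf H})\le\mathcal R_S(\hat{\mathbf H}^S)\le CA^2\rho_S .$$
*If $d<4s$, then also*
$$c\rho_I\le\inf_{\hat{\mathbf H}}\mathcal R_I(\hat{\mathbf H})\le\mathcal R_I(\hat{\mathbf H}^I)\le C_A\rho_I .$$

For $s=6$, formulas (4) and (5) give (1). This has order $n^{-1/2}+\varepsilon+\eta$ when $d\le6$. In every dimension it is $O(\varepsilon+\eta+n^{-8/(d+26)})$, and $8/(d+26)>2/(d+6)$. Hence the rate $n^{-2/(d+6)}$ is attainable over $\mathcal P(6,M)$ under (S) if and only if $\varepsilon+\eta=O(n^{-2/(d+6)})$.

If $M$ is unknown, one may take $A=\log n$. The rate (1) then holds up to a factor $\log^2n$ at every density covered by Theorem 3 of Chacón and Duong (2010).

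The two models can have different rates. For example, let $d=2$, $s=3$, $\varepsilon=n^{-2/5}$ and $\eta=0$. Then $\rho_S\asymp n^{-9/35}$ and $\rho_I\asymp n^{-9/35}(\log n)^{-1/7}$. Both exceed the sum of the uncorrupted rate $n^{-2/7}$ and the infinite-sample error $\varepsilon^{2/3}$, so sampling and corruption errors do not simply add.

## 5 Concluding remarks

We have found the best accuracy with which an unconstrained bandwidth matrix can be selected from corrupted data, and shown that the amount of corruption need not be known. The target throughout is the optimal matrix for the uncorrupted sample. We do not address the risk of the final density estimate computed from corrupted data.

The selectors require $s$. Their constants have not been optimized, and we have not studied them numerically. Our upper bound $\rho_S$ also applies to model (I) with $d\ge4s$, and our upper bounds apply to Huber's submodel, but we do not claim that they are sharp in those two cases.

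## Appendix: Proofs

The constants $c,C$ do not depend on $n,\varepsilon,\eta,f,j,J$, nor on $A$ unless this is stated. We use two standard inequalities (Boucheron et al. 2013).

- *Efron–Stein.* For a function $T$ of independent variables, $\operatorname{Var}T\le\frac12\sum_i\mathbb E(T-T^{(i)})^2$, where $T^{(i)}$ has the $i$th variable resampled.
- *Bernstein.* A sum of independent centred variables bounded by 2, with variance at most $v$, exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2v+4y/3)\}$.

### Proof of Theorem 1

The theorem follows by applying Lemma 3 to the bounds in Lemmas 4 and 5, for each entry $\psi_\alpha$.

**Lemma 1 (Decomposition)** *We have $\int\|\omega\|^r|\tilde f|^2\le C$, and (7) holds. For $w\in\{u,v\}$, $g=g_j$ and $p=2,\infty$,*
$$\|w_g*f\|_p\le Cg^s,\qquad \|w_g(\cdot-y)-w_g(\cdot-y')\|_1\le C\min(1,\|y-y'\|/g).\tag{11}$$

*Proof* Since $f-L_g*f=(-1)^k\int\Delta_{gz}^kf\,\phi_{\mathbf G}(z)dz$, we have $\|f-L_g*f\|_p\le Cg^s$. As $\tilde L$ vanishes at infinity, it follows that $\int_{\|\omega\|>C/g}|\tilde f|^2\le Cg^{2s}$. Summing over dyadic shells proves the first claim, because $2s>r$.

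The first bound in (11) is clear for $j=0$. For $j\ge1$ it follows from
$$bu_g*f=(f-\bar L_g*f)-(f-L_g*f),$$
$$bv_g*f=\{\partial^\alpha(2L+\bar L)\}_g*(f-L_g*f)+\{\partial^\alpha(L+2\bar L)\}_g*(f-\bar L_g*f).$$
The second bound holds because $w$ and its gradient are integrable.

Finally, $P(x)=3x^2-2x^3$ satisfies $P(x)-P(y)=(x-y)\{3(x+y)-2(x^2+xy+y^2)\}$. By Parseval's identity,
$$\sum_{j\le J}\psi^{(j)}=(2\pi)^{-d}\int(\mathrm i\omega)^\alpha P\{\tilde L(g_J\omega)\}|\tilde f(\omega)|^2d\omega .$$
Since $\tilde L(0)=1$, dominated convergence gives (7). □

**Lemma 2 (Sums)** *If $g_J\ge g_*$, then $J\le J_n$ and*
$$\sum_{j=0}^Jg_j^{-r}\Big[\{g_j^s+\sigma_*(g_J)\}\delta(g_j)+n^{-1/2}g_j^s+n^{-1}g_j^{-d/2}\Big]\le C\rho_* .$$

*Proof* Equation (3) gives $\varepsilon\le g_*^s$, $\eta\le g_*^{s+1}$ and $n^{-1/2}\le g_*^{s+d/4}$. The last inequality implies $J\le J_n$.

The terms containing $\sigma_*$ or $n^{-1}$ grow geometrically in $j$. Their sum is at most $Cg_*^{-r}\{\sigma_*(g_*)\delta(g_*)+n^{-1}g_*^{-d/2}\}\le Cg_*^a$.

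The sum $\varepsilon\sum g_j^{s-r}$ is at most $C\varepsilon$ if $s>r$, and at most $C\varepsilon g_*^{s-r}\le Cg_*^a$ if $s<r$. If $s=r$ it equals $\varepsilon(J+1)\le C\bar\varepsilon$, since $2^{-Js}\ge\varepsilon$. The sum $\eta\sum g_j^{s-r-1}$ is treated in the same way.

Lastly, $n^{-1/2}\sum g_j^{s-r}$ is at most $Cn^{-1/2}$ if $s>r$, and at most $Cn^{-1/2}g_*^{s-r-d/4}\le Cg_*^a$ otherwise. □

**Lemma 3 (Combining the stages)** *Suppose that, whenever $J\ge0$ and $g_J\ge g_*$,*
$$|T_J-\psi_\alpha|\le C_0g_J^a+A(U\rho_*+\Xi_J),\tag{12}$$
*where $U,\Xi_J\ge0$, $\mathbb EU\le C_1$ and $\mathbb E\Xi_J^2\le C_1\rho_*^2$. Suppose also that $|\psi_\alpha|\le C_0$ and $A\ge4C_0(1+2^a)$. Then $\mathbb E|\hat\psi_\alpha-\psi_\alpha|\le C(1+C_1)A\rho_*$.*

*Proof* Put $b_J=2^{-Ja}$. Then (12) also holds for $J=-1$, with $g_{-1}=2$ and $\Xi_{-1}=0$. Note that $b_J\ge\rho_*$ implies $g_J\ge g_*$.

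Let $J'$ be the largest $J\ge0$ with $b_J\ge(1+8U)\rho_*$, or $-1$ if there is none. For $0\le J\le J'$,
$$|T_J-T_{J-1}|\le Ab_J/2+A(\Xi_J+\Xi_{J-1}).$$
Since $(x-b_J/2)_+\le x^2/(2b_J)$, clipping changes this increment by at most $A(\Xi_J+\Xi_{J-1})^2/(2b_J)$. The clipped increments with $J>J'$ total at most $CAb_{J'}$ in absolute value, and $b_{J'}\le2^a(1+8U)\rho_*$.

Apply (12) at $J'$, and use $\Xi_{J'}\le b_{J'}+\Xi_{J'}^2/b_{J'}$. This gives
$$|\hat\psi_\alpha-\psi_\alpha|\le CA\Big\{(1+U)\rho_*+\sum_{J\ge0:\ b_J\ge\rho_*}\Xi_J^2/b_J\Big\}.$$
The sum of $1/b_J$ over this range is at most $C/\rho_*$, so taking expectations finishes the proof. □

**Lemma 4 (Strong corruption)** *Under* (S), *for all large $A$, the estimator (8) satisfies (12) with $C_0$ and $C_1$ independent of $A$.*

*Proof* Realize $\xi_i$ as $\operatorname{sign}(W_i)1\{U_i\le|W_i|\}$, with $U_i$ uniform on $[0,1]$. This shows that (8) is $m^{-1}$-Lipschitz in each $W_i$. It is also bounded by $\tau$, and it vanishes when all the $W_i$ do. Write $T_J^0$ for $T_J$ computed from the $\mathbf X_i$.

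*Corruption.* Let
$$U'=\frac{|O|}{n\varepsilon}+\frac{\sum_{i\notin O}\|\mathbf Y_i-\mathbf X_i\|}{n\eta},$$
with $0/0=0$. Then $\mathbb EU'\le2$, and $n^{-1}\sum_i\min(1,\|\mathbf Y_i-\mathbf X_i\|/g)\le U'\delta(g)$ for all $g$. By (11), corruption changes $\hat w_{jJ}$ by at most $CU'\delta(g_j)$ in $L^1$. The other factor in (9) is bounded by $\tau$, so Lemma 2 gives
$$|T_J-T_J^0|\le CAU'\rho_S .$$
In the rest of this proof the data are uncorrupted.

*Bias.* Fix $x$. Put $\mu=\mathbb EW_i=g_j^d\,w_{g_j}*f(x)$ and $p=\mathbb E|W_i|\le Cg_j^d$. For $t\in[0,1]$, let $S_t$ be a sum of $N$ independent variables equal to $\pm1$ with probabilities $(p\pm t\mu)/2$, and to zero otherwise. Let $S_t'$ be the sum of $N-1$ of them. Unconditionally, $\sum_i\xi_i$ has the law of $S_1$.

The function $h(y)=y-[y]_{m\tau}$ is odd, so $\mathbb Eh(S_0)=0$. Moreover,
$$\Big|\frac d{dt}\mathbb Eh(S_t)\Big|=\frac{N|\mu|}2\,\mathbb E\{h(S_t'+1)-h(S_t'-1)\}\le N|\mu|\,\mathbb P(|S_t'|>m\tau-1).$$
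We have $N|\mu|\le Cmg_j^s$ and $m\sigma_S(g_J)\ge Zm\sigma_S(g_j)\ge Z(\sqrt m+1)/3$. Hence, for large $A$,
$$m\tau-1-|\mathbb ES_t'|\ge Z(\sqrt m+1).$$
Since $\operatorname{Var}S_t'\le Cm$, Bernstein's inequality bounds the probability by $2e^{-cZ}$. Integrating over $t$, we obtain
$$|\mathbb E\hat w_{jJ}(x)-w_{g_j}*f(x)|\le CZ^{-2a-2}|w_{g_j}*f(x)| .$$
Independence of the blocks, the Cauchy–Schwarz inequality and Lemma 1 now give
$$|\mathbb ET_J^0-\psi_\alpha|\le C\sum_{j\le J}2^{-(a+1)(J-j)}g_j^a+C\sum_{j>J}g_j^a\le C_0g_J^a.\tag{13}$$

*Variance.* Uniformly in $x$,
$$\mathbb E\hat w_{jJ}(x)^2\le m^{-2}\mathbb ES_1^2\le C(g_j^{2s}+1/m).$$
Replacing $\mathbf X_i$ in the block of $u$ by a copy $\mathbf X_i'$ changes $\int\hat u_{jJ}\hat v_{jJ}$ by at most
$$N^{-1}\int\{|u_{g_j}(x-\mathbf X_i)|+|u_{g_j}(x-\mathbf X_i')|\}\,|\hat v_{jJ}(x)|\,dx .$$
Condition on $\mathbf X_i,\mathbf X_i'$, which are independent of $\hat v_{jJ}$. By Minkowski's inequality, this bound has second moment at most $CN^{-2}(g_j^{2s}+1/m)$. The other block is treated symmetrically. By the Efron–Stein inequality and Lemma 2, the standard deviation of $T_J^0$ is at most
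$$C\sum_{j\le J}g_j^{-r}(n^{-1/2}g_j^s+n^{-1}g_j^{-d/2})\le C\rho_S .$$
Thus (12) holds with $U=CU'$ and $\Xi_J=|T_J^0-\mathbb ET_J^0|$. □

**Lemma 5 (Independent corruption)** *Under* (I) *with $d<4s$, for all large $A$, the estimator (10) satisfies (12) with $C_0$ independent of $A$.*

*Proof* Put $\zeta=(4s-d)/(4s+d)>0$, $\sigma=\sigma_S(g_J)$ and $\ell=\ell(g_J)$. Since $J\le J_n$,
$$m\ge n^\zeta/3,\qquad Z/\sqrt{3m}\le\sigma\le2(ng_J^d)^{-1/2}\le2n^{-\zeta/2},\qquad \ell\le\log(e+n).$$
Therefore $t=Z/(m\tau)$ satisfies $mt^2\le3A^{-2}\min(\ell,\sigma^2g_j^{-2s})$. In particular, $t^2\le1/2$ for large $A$. The product in (10), and each of its subproducts, has modulus at most $e^{t^2V/2}$.

Put $R=\exp(Amt^2)$ and $\beta=\min\{\zeta/2,1/(2s+d)\}$, and take $A\ge6/\beta$. Separating the cases $\sigma\le g_j^s$ and $\sigma>g_j^s$, we find
$$\tau R^2\le CA(g_j^s+\sigma e^{\beta\ell})\le CA.\tag{14}$$

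*Variance.* The cutoff in (10) vanishes for $V\ge2Am$, and one observation changes $V$ by at most one. Hence $|\hat w_{jJ}|\le C\tau R$. Also $\hat w_{jJ}$ is $CR/m$-Lipschitz in each $W_i$, where we use $\tau\le CA$ for the cutoff factor.

One observation therefore changes $\int\hat u_{jJ}\hat v_{jJ}$ by at most $C\tau R^2/N$. By the Efron–Stein inequality, (14) and Lemma 2, the standard deviation of $T_J$ is at most
$$Cn^{-1/2}\sum_{j\le J}g_j^{-r}\tau R^2\le CA\big\{\rho_I+n^{-1}g_J^{-r-d/2}(ng_J^{2s+d/2})^\beta\big\}\le CA\rho_I.\tag{15}$$
For the last step, the second term in braces decreases as a function of $g_J$. At $g_I$ it is at most $g_I^a$, because $ng_I^{2s+d/2}\ge1$.

*Removing the cutoff.* Let $P_Y$ be the law of $\mathbf Y_i$. By (11) and the triangle inequality,
$$\|w_{g_j}*P_Y-w_{g_j}*f\|_1+\big\||w|_{g_j}*P_Y-|w|_{g_j}*f\big\|_1\le C\delta(g_j).\tag{16}$$
Let $D=1+M\max\|w\|_1$, the maximum being over the four kernels. Call $x$ *light* if $|w|_{g_j}*P_Y(x)\le D$ for both $w=u$ and $w=v$. By (16), the remaining points form a set of measure at most $C\delta(g_j)$.

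Without its cutoff, (10) has expectation $q\{w_{g_j}*P_Y(x)\}$, where
$$q(y)=\tau\int_0^Z\operatorname{Im}\Big(1+\frac{\mathrm izy}{N\tau}\Big)^N\check\Phi(z)\,dz .$$
At a light point, $\lambda(x)=\mathbb EV\le Dm$ and $\mathbb Ee^V\le e^{2\lambda(x)}$. For large $A$ it follows that
$$\mathbb E\big(e^{V/4}1\{V>Am\}\big)\le2e^{-3Am/4}(e^{2\lambda(x)}-1)\le4\lambda(x)e^{-m}.$$
Now $\int\lambda\le Cm$ and $me^{-m}\le C/n$. So, on the light set, the cutoff changes the expectation by at most $C\tau/n$, both in $L^1$ and in $L^\infty$.

*Bias.* Since $s>1$, we have $Z/\tau\le2^{Js}\le\sqrt n$. Thus $|1+\mathrm izy/(N\tau)|^N\le C$ for $z\le Z$ and $|y|\le D$. It follows that $|q|\le C\tau$ and $|q'|\le C$ on $[-D,D]$.

For $\theta^2\le CN$ we have $|(1+\mathrm i\theta/N)^{N-1}-e^{\mathrm i\theta}|\le C(|\theta|+\theta^2)/N$. Comparing $q'(y)$ with $\Phi'(y/\tau)=1$, and using $q(0)=0$ and the decay of $\check\Phi$, we obtain
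$$|q(y)-y|\le C|y|(Z^{-2a-2}+n^{-1})\qquad\text{for }|y|\le\min(\tau,D).\tag{17}$$
By (11), this applies to $y=w_{g_j}*f(x)$ when $A$ is large.

Now compare $\mathbb E\hat u_{jJ}\,\mathbb E\hat v_{jJ}$ with $q(u_{g_j}*f)\,q(v_{g_j}*f)$. On the light set, their difference has $L^1$ norm at most $C\tau\delta(g_j)+C\tau^2/n$, by (16) and the bounds on $q$ and $q'$. On its complement the norm is at most $C\tau^2R^2\delta(g_j)$. Together with (14) and (17), this gives
$$\Big|b^2g_j^{-r}\,\mathbb E\int\hat u_{jJ}\hat v_{jJ}-\psi^{(j)}\Big|\le C(Z^{-2a-2}+n^{-1})g_j^a+CAg_j^{-r}\tau\{\delta(g_j)+n^{-1}\}.$$
Sum as in (13), using Lemma 2 and the bound on the sum in (15). The result is $|\mathbb ET_J-\psi_\alpha|\le C_0g_J^a+CA^2\rho_I$. Hence (12) holds with $U=CA$ and $\Xi_J=|T_J-\mathbb ET_J|/A$. □

### Proof of Theorem 2

Fix a compact set $\mathcal B\subset\mathcal F$ containing $\mathbf I_d$. Call $t$ *unresolvable* if there are two priors, each on pairs consisting of a density in $\mathcal P(s,M)$ and an allowed corruption, with the following properties:

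- the two marginal laws of $(\mathbf Y_1,\dots,\mathbf Y_n)$ are within $1/2$ in total variation;
- $Q_{f'}-Q_f\ge t$ on $\mathcal B$, for all $f$ from one prior and all $f'$ from the other.

An estimate of $Q_f(\mathbf I_d)$ with error below $t/2$ identifies the prior. So every estimator errs by at least $t/2$ with probability at least $1/4$ under one of them. It therefore suffices to show that a constant multiple of each term in (4) is unresolvable.

Let $f_0\in C_c^\infty$ be a density equal to a constant $c_0\in(0,1]$ on $[-1,1]^d$. Let $w\in C_c^\infty((0,1)^d)$ be nonzero, with $\int w=0$ and $|w|\le1$. For $1/g\in\mathbb N$, divide $[0,1]^d$ into cells $x_\nu+[0,g]^d$ and put
$$f_\theta(x)=f_0(x)+c_0\sum_\nu\theta_\nu w\{(x-x_\nu)/g\},\qquad|\theta_\nu|\le1 .$$
If all $|\theta_\nu|\le g^s$, the $k$th differences of the perturbation are at most $Cg^s\min\{1,(\|z\|/g)^k\}\le C\|z\|^s$. Their supports have bounded measure, so $f_\theta\in\mathcal P(s,M_0)$. Writing $\operatorname{av}$ for the average over cells,
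$$Q_{f_\theta}-Q_{f_0}=c_0^2g^{-r}\operatorname{av}(\theta_\nu^2)\,Q_w.\tag{18}$$
By its Fourier representation, $(-1)^{r/2}Q_w\ge c$ on $\mathcal B$.

All the $f_\theta$ give the same mass to each cell. Maximal coupling within cells turns $f_\theta$ into $f_{\theta'}$ by moving a point with probability at most $\operatorname{av}|\theta_\nu-\theta_\nu'|$, and by a distance at most $\sqrt d\,g$. Such moves can be charged to either $\varepsilon$ or $\eta$. They are therefore allowed if
$$\text{the expected fraction of points moved is at most }\delta(g)/(2\sqrt d).\tag{19}$$

**Step 1: the terms $n^{-1/2}$, $\varepsilon$ and $\eta$.** Take $g=1$, and compare $\theta=1/4$ with $\theta=1/4+t$, where $t\le1/4$. By (18), the forms differ by at least $ct$.

For $t=\delta(1)/(8\sqrt d)$, an independent corruption turns one density into the other. For $t=cn^{-1/2}$ with $c$ small, no corruption is needed, since the chi-squared divergence between the densities is at most $Ct^2$. As $\rho_*\le C$, this step also settles the case of bounded $n$.

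**Step 2: the term $g_*^a$.** Take $g=1/\lceil1/g_*\rceil$, so that $cg_*\le g\le g_*$. Let $\gamma=\kappa g^s$, with $\kappa$ a small constant. One prior will have true density $f_0$. The other will have true densities $f_\theta$ with all $|\theta_\nu|=\gamma$. By (18), their forms differ by at least $c\kappa^2g_*^a$.

Let $S_y$ be the law with equal masses at $\pm y$. We shall compare mixtures by Poissonization. A Poisson process with intensity $2nf_\theta$ has at least $n$ points with probability at least $1/2$, and the law of its size does not depend on $\theta$. Hence the total variation distance between two mixtures of $n$-samples is at most twice that between the Poisson mixtures.

For the Poisson process, cells are independent under product priors. In one cell, the likelihood ratio $\Lambda_y$ of $\theta_\nu=y$ against $\theta_\nu=0$ satisfies $\mathbb E_0\Lambda_y\Lambda_{y'}=e^{myy'}$, where now $m=2nc_0g^d\int w^2\le2ng^d$. For mixtures over laws $\pi_0,\pi_1$, this gives
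$$\mathbb E_0(\Lambda_{\pi_1}-\Lambda_{\pi_0})^2=\sum_{q\ge0}\frac{m^q}{q!}\Big\{\int y^q\,d(\pi_1-\pi_0)\Big\}^2.\tag{20}$$

We distinguish cases according to the largest term on the right of (3). That term is at least $g_*^{2s}/3$.

*(a) The largest term is $\delta^2$.* Then $\gamma\le\sqrt3\,\kappa\,\delta(g)$. By (19), an independent corruption turns $f_0$ into $f_\theta$ with all $\theta_\nu=\gamma$.

*(b) The largest term is $n^{-1}g_*^{-d/2}$.* Use no corruption, and draw the $\theta_\nu$ independently from $S_\gamma$. By (20), the chi-squared divergence of the Poisson mixture from the process with $\theta=0$ is
$$\{\cosh(m\gamma^2)\}^{g^{-d}}-1\le\exp(2\kappa^4n^2g^{4s+d})-1\le e^{18\kappa^4}-1 .$$
This is small for small $\kappa$.

*(c) The largest term is $\delta\sigma_S$, in model* (S). We use a sequential coupling as in Marton (1986); Acharya et al. (2018, 2021) use a coupling bound of this kind for discrete laws. Take the prior of case (b). Under the resulting mixture, the density of $\mathbf Y_i$ given the past is $f_{\bar\theta}$, where $\bar\theta=\mathbb E(\theta\mid\mathbf Y_1,\dots,\mathbf Y_{i-1})$.

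Generate the pairs $(\mathbf X_i,\mathbf Y_i)$ successively from the within-cell coupling of $f_0$ and $f_{\bar\theta}$. Then the $\mathbf X_i$ are i.i.d. from $f_0$, while the $\mathbf Y_i$ have exactly the mixture law.

Condition on the cells containing the earlier points; their law does not involve $\theta$. If $N_\nu$ of these points lie in cell $\nu$, the conditional mean of $|\bar\theta_\nu|$ is $\gamma$ times the total variation distance between the $N_\nu$-fold products of the densities $1\pm\gamma w$ on the unit cube. By Pinsker's inequality, this conditional mean is at most $C\gamma^2\sqrt{N_\nu}$. Also,
$$\mathbb E\sqrt{N_\nu}\le\min\{(ng^d)^{1/2},ng^d\}\le2/\sigma_S(g).$$
The expected fraction moved is thus at most $C\gamma^2/\sigma_S(g)\le C\kappa^2\delta(g)$, and (19) holds.

*(d) The largest term is $\delta\sigma_I$, in model* (I). We match moments, following the method of Lepski et al. (1999) and Canonne et al. (2022). Let $l$ be the least even integer with $l\ge2\ell(g_I)$, and put
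$$\tau=(2e^2l\,ng^d)^{-1/2}.$$
Since $d<4s$, we have $ng^d\ge cn^\zeta$. Hence $\tau\asymp\sigma_I(g_I)$, and $l\tau\le1$ for large $n$. In the present case $\delta(g_I)\le\sigma_I(g_I)$, so for small $\kappa$,
$$\gamma\le\tau/3,\qquad\gamma^2/\tau\le C\kappa^2\delta(g).$$

Take the Chebyshev nodes $y_i=l\tau\cos\{(2i-1)\pi/(2l)\}$, $1\le i\le l$. They satisfy $|y_i|\ge|l-2i+1|\tau$, where $l-2i+1$ is odd. The Chebyshev polynomial of degree $l$ is bounded by one on $[-1,1]$, and its derivative has modulus at least $l$ at its zeros. Thus the Lagrange polynomials $p_i$ of these nodes satisfy $|p_i(\gamma)|\le\tau/|\gamma-y_i|\le2\tau/|y_i|$. With $c_i=\gamma^2p_i(\gamma)/y_i^2$, we get
$$\sum_i|c_i|\le\frac{5\gamma^2}{\tau^2},\qquad\sum_i|c_iy_i|\le\frac{5\gamma^2}\tau,\qquad\sum_i|c_i||y_i|^q\le2\gamma^2(l\tau)^{q-2}\quad(q\ge3).$$

Let $\mu=\sum_ic_i(S_{y_i}-S_0)$. Its positive and negative parts $\mu_\pm$ have a common mass $\mu_0\le5\gamma^2/\tau^2\le1$. Define the probability laws
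$$\pi_0=\frac{S_0+\mu_+}{1+\mu_0},\qquad\pi_1=\frac{S_\gamma+\mu_-}{1+\mu_0}.$$
Their moments agree up to order $l+1$. Odd moments vanish, and for even $q$ with $2\le q\le l$, interpolation of $y^{q-2}$ gives $\gamma^q=\sum_ic_iy_i^q$. Higher moments differ by at most $3\gamma^2(l\tau)^{q-2}$.

Under the two priors, draw the $\theta_\nu$ independently from $\pi_0$ or $\pi_1$, and let the observations have density $f_\theta$. We have $\Lambda_{\pi_0}\ge1/2$ and $m(l\tau)^2\le l/e^2$. By (20), the chi-squared divergence in one cell is at most
$$18m^2\gamma^4\sum_{q\ge l}\frac{(l/e^2)^q}{q!}\le36m^2\gamma^4e^{-l}.$$
The sum over cells is at most $144\kappa^4n^2g^{4s+d}e^{-l}\le144\kappa^4$. The overall divergence is therefore at most $e^{144\kappa^4}-1$.

It remains to specify the true density $f_{\theta^0}$. Under the first prior take $\theta^0=0$. Under the second take $\theta_\nu^0=\theta_\nu$ if $|\theta_\nu|=\gamma$, and $\theta_\nu^0=\gamma$ otherwise. In both cases,
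$$\mathbb E\operatorname{av}|\theta_\nu-\theta_\nu^0|\le7\gamma^2/\tau\le C\kappa^2\delta(g).$$
When (19) holds, $f_\theta$ is an allowed independent corruption of $f_{\theta^0}$. When it fails, leave the sample uncorrupted. By Markov's inequality this alters each mixture by at most $C\kappa^2$ in total variation, which completes the case.

**Step 3: the logarithmic terms.** Let $s=r+\iota$ with $\iota\in\{0,1\}$. Choose a smooth function $\chi$ supported in the open unit ball, with $\int\chi=0$ and $\partial_1^\iota\chi(x)=\|x\|^r$ for $\|x\|\le1/2$. Choose a smooth density $p$ supported in $\{\|x\|<1/2\}$. For $g=2^{-J}$ and $t=g^{s+d+\iota}$, define
$$f(x)=f_0(x)+\kappa\sum_{j=0}^J2^{-js}\chi(2^jx),\qquad f'=f+\kappa h,$$
where $h=t(p_g-p)$ if $\iota=0$, and $h=t\,\partial_1(p_g)$ if $\iota=1$.

For small $\kappa$ both functions are densities. They belong to $\mathcal P(s,M_0)$, because $\sum_j2^{-js}\min\{1,(2^j\|z\|)^k\}\le C\|z\|^s$. If $\iota=0$, their maximal coupling moves mass at most $Ct$. If $\iota=1$, it moves mass at most $Ct/g$ by a distance at most $g$. So an independent corruption turns $f$ into $f'$ for a choice of $J$ with $t\asymp\varepsilon$ or $t\asymp\eta$, respectively.

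Let $\mathcal D=(\nabla^T\mathbf B\nabla)^{r/2}$. Then
$$Q_{f'}(\mathbf B)-Q_f(\mathbf B)=2\kappa\int h\,\mathcal Df+\kappa^2Q_h(\mathbf B),$$
and $Q_h(\mathbf B)=O(t^2g^{-d-r-2\iota})=O(t)$.

On the unit ball, $\partial_1^\iota\mathcal Df(x)=\kappa\sum_{j\le J}(\partial_1^\iota\mathcal D\chi)(2^jx)$, which has bounded $L^1$ norm. On the support of $p_g$ it equals $\kappa(J+1)\mathcal D\|x\|^r$. The constant $\mathcal D\|x\|^r$ equals $r!\,\mathbb E\|\mathbf Z\|^r/(r-1)!!$ with $\mathbf Z\sim N(0,\mathbf B)$, so it is bounded away from zero on $\mathcal B$. Integrating by parts if $\iota=1$, we obtain
$$(-1)^\iota(Q_{f'}-Q_f)\ge ctJ-Ct\quad\text{on }\mathcal B .$$
This gives $c\bar\varepsilon$ or $c\bar\eta$ when $\varepsilon$ or $\eta$ is small. Otherwise Step 1 suffices. □

### Proof of Theorem 3

We first show that $Q_f(\mathbf B)\ge\lambda\|\mathbf B\|^2$ for symmetric $\mathbf B$, with $\lambda>0$ uniform over $\mathcal P(s,M)$. The measure $(2\pi)^{-d}|\tilde f|^2d\omega$ has density at most one and mass at least $1/M$. By Lemma 1, its mass outside a fixed large ball is at most $1/(4M)$.

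If $\|\mathbf B\|=1$, some eigenvalue has modulus at least $d^{-1/2}$. Integrating first along its eigenvector shows that $\{|\omega^T\mathbf B\omega|\le t\}$ meets the ball in a set of volume at most $C\sqrt t$. For a small fixed $t$ we conclude that $Q_f(\mathbf B)\ge t^2/(2M)=:\lambda$. Enlarge $A_0$ so that $A_0\ge1/\lambda$.

Put $\mathbf H=n^{-2/(d+4)}\mathbf B$. Then (2) is proportional to
$$F_Q(\mathbf B)=R(K)|\mathbf B|^{-1/2}+\tfrac14m_2(K)^2Q(\mathbf B),\qquad Q=Q_f .$$
The first term is convex. For positive definite $Q$, the function $F_Q$ is strictly convex and diverges at infinity and at the boundary of $\mathcal F$. It therefore has a unique minimizer. Denote the minimizers for $Q_f$ and $\hat Q^+$ by $\mathbf B_f$ and $\hat{\mathbf B}$.

*Upper bounds.* View the forms as operators. The first-order conditions and the monotonicity of the gradient of $|\mathbf B|^{-1/2}$ give $\langle\hat Q^+\hat{\mathbf B}-Q_f\mathbf B_f,\hat{\mathbf B}-\mathbf B_f\rangle\le0$. Hence
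$$A^{-1}\|\hat{\mathbf B}-\mathbf B_f\|^2\le\langle(Q_f-\hat Q^+)\mathbf B_f,\hat{\mathbf B}-\mathbf B_f\rangle .$$
The operator $\hat Q^+$ is the Frobenius projection of $\hat Q$ onto a closed convex set containing $Q_f$. Thus $\|\hat Q^+-Q_f\|\le\|\hat Q-Q_f\|\le\|\hat{\boldsymbol\psi}{}_4^*-\boldsymbol\psi_4\|$. For every data set, then,
$$\frac{\|\hat{\mathbf H}^*-\mathbf H_{\rm AMISE}\|}{\|\mathbf H_{\rm AMISE}\|}\le A\,\|\hat{\boldsymbol\psi}{}_4^*-\boldsymbol\psi_4\|,$$
and Theorem 1 applies.

*Lower bounds.* From $F_{Q_f}(\mathbf B_f)\le F_{Q_f}(\mathbf I_d)\le C$ we get $\|\mathbf B_f\|\le C$ and $|\mathbf B_f|\ge c$. So $\mathbf I_d$ and all the $\mathbf B_f$ lie in one compact set $\mathcal B\subset\mathcal F$. Stationarity along the ray through $\mathbf B_f$ gives
$$\min F_{Q_f}=(1+d/4)R(K)|\mathbf B_f|^{-1/2}.$$
If $Q_{f'}-Q_f\ge t$ on $\mathcal B$, the two minima differ by at least $m_2(K)^2t/4$. As $|\mathbf B|^{-1/2}$ is Lipschitz on $\mathcal B$, this forces $\|\mathbf B_{f'}-\mathbf B_f\|\ge ct$.

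The proof of Theorem 2 shows that $c\rho_*$ is unresolvable for this $\mathcal B$. Applying the same testing argument to $\mathbf B_f$, and using $\|\mathbf B_f\|\le C$, gives the lower bounds. □

### Proof of Proposition 1

The form obtained from (6) is
$$\hat Q(\mathbf B)=(2\pi)^{-d}\int(\omega^T\mathbf B\omega)^2e^{-\omega^T\mathbf G\omega/2}\,|\varepsilon_n+E_n(\omega)|^2d\omega,$$
where $\varepsilon_n=\lfloor n\varepsilon\rfloor/n$ and $E_n(\omega)=n^{-1}\sum_{i>n\varepsilon}e^{\mathrm i\omega^T\mathbf X_i}$.

Since $\mathbb E|E_n|^2\le|\tilde f|^2+1/n$, the integral with $E_n$ alone is $O_P(1)\|\mathbf B\|^2$, uniformly in $\mathbf B$. The integral with $\varepsilon_n$ alone has exact order $\Lambda\|\mathbf B\|^2$, where $\Lambda=\varepsilon^2n^{(d+4)/(d+6)}\to\infty$. By the triangle inequality, $\hat Q(\mathbf B)\asymp\Lambda\|\mathbf B\|^2$ for all symmetric $\mathbf B$, with probability tending to one.

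On that event, the minimizer $\hat{\mathbf B}$ of $F_{\hat Q}$ satisfies
$$c\Lambda\|\hat{\mathbf B}\|^2\le F_{\hat Q}(\Lambda^{-2/(d+4)}\mathbf I_d)\le C\Lambda^{d/(d+4)}.$$
Hence $\hat{\mathbf B}\to0$ in probability, whereas $\mathbf B_f$ is fixed. □
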